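# Random Projections for Learning Manifold Topology: K+1 Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact number of random projections needed to learn the topology of an unknown closed $K$-dimensional manifold in $\mathbb R^N$, when one random $M\times N$ matrix is applied to every sample. First, we show that $M=K+1$ projections determine the homeomorphism type, although the projected manifold may have self-intersections and singular points. A variant of Isomap recovers the homology from polynomially many samples, with no dependence on $N$. Second, we show that with $M\le K$ projections, every learnable invariant of connected manifolds is a function of the Euler characteristic and finitely many parity bits, even with unlimited data. From a single projection one can learn the Euler characteristic and nothing else.

## 1 Introduction

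High-dimensional signals are expensive to acquire and transmit, but they often depend on only a few parameters. They then lie on a manifold of dimension $K\ll N$ in $\mathbb R^N$. The topology of this manifold says whether the data splits into clusters, which parameters are periodic, and which latent spaces can represent it.

Hegde, Wakin and Baraniuk [1] proposed learning such a manifold directly from random projections. In their example, each camera in a network applies the same random matrix $\Phi$ to its image and sends the $M$ resulting numbers to a central processor. They showed that dimension estimation and Isomap still work once $\Phi$ is nearly isometric on the manifold. Their bound on $M$ grows with the volume, the curvature and the desired accuracy, and they asked how many projections are really enough.

Near-isometry is only a sufficient condition. What is the smallest $M$ at which the processor can tell which manifold it is observing, and what can it learn below that value?

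This paper makes three contributions. First, $K+1$ projections suffice to learn every topological invariant. Volume and curvature affect only the number of samples. This is about half the dimension $2K+1$ at which a random projection is guaranteed to be an embedding. Second, $K$ projections do not suffice, and the failure is nearly total. For example, three projections reveal no nonconstant invariant of connected 3-manifolds, while four reveal the manifold. Third, we identify exactly what one projection reveals.

Section 2 describes the model and earlier work. Section 3 states the results, Section 4 gives the algorithm, and Section 5 gives examples. Section 6 discusses what remains open. The proofs are in Appendices A–C.

## 2 Background

All manifolds are $C^\infty$. Let $\mathcal M\subset\mathbb R^N$ be closed (compact, without boundary) and of known dimension $K\ge1$. Write $d$ for its geodesic distance and $T_x$ for its tangent spaces. The samples $x_1,\dots,x_n$ are drawn independently from a measure $\mu$ with a smooth positive density on $\mathcal M$. The learner sees $y_i=\Phi x_i$, where $\Phi$ is an independent $M\times N$ standard Gaussian matrix.

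Such a matrix is $(\Phi\Phi^T)^{1/2}$ times an independent uniformly random orthoprojector. The orthoprojector model of [1] is therefore equivalent.

**Definition 2.1** *An invariant is a function $I$ of the diffeomorphism type. It is* learnable from $M$ projections *if there are estimators $\widehat I_n(\Phi,y_1,\dots,y_n)$ with $\Pr(\widehat I_n=I(\mathcal M))\to1$ for every $N$, $\mathcal M$ and $\mu$. It is* learnable on connected manifolds *if this holds whenever $\mathcal M$ is connected.*

For finite-sample statements we collect the geometric parameters into one integer $B\ge2$.

**Definition 2.2** *The pair $(\mathcal M,\mu)$ is $B$-regular if:*

- *the reach (the parameter $\tau$ of [1]) and the density are at least $1/B$, and the volume is at most $B$;*
- *around each $x$, the manifold contains a graph $\psi(z)=x+z+\varphi(z)$ over $\{z\in T_x:\|z\|\le1/B\}$, with $\varphi(z)\perp T_x$ and $\varphi(0)=0$, where the derivatives of $\varphi$ of orders $1,\dots,3K+2$ have operator norm at most $B$.*

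Every pair is $B$-regular for all large $B$.

The near-isometry theorem behind [1] is due to Baraniuk and Wakin [2]. Its dependence on $N$ was removed in [3, 4], and Sheehy [5] treated persistent homology in the same regime. For topology alone, $2K+1$ projections were known to suffice: they give an embedding almost surely [6], and one can then apply [7]. With $K+1$ projections, $\Phi$ is injective outside a null set [8, 9], but those results concern decoding points of a known model. Tachella, Chen and Davies [10] identify an unknown model using many different matrices.

The closest work to our positive result is by Tinarrage [11], who recovers the homology of an *immersed* manifold by attaching tangent spaces to the data; see also [12]. We use the same idea to separate crossing sheets. However, a projection to $\mathbb R^{K+1}$ need not be an immersion, and some manifolds admit no such immersion at all. In singularity theory, Gaffney and Wilson [13] showed that suitably generic maps are determined by their exact images, and Mather [14] proved transversality theorems for generic projections. These are qualitative precedents for identifiability at $K+1$, without guarantees for finite samples.

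For a single projection, Dang [15] recovered the Euler characteristic of a surface in $\mathbb R^3$ from its Fourier transform along a generic line. Our negative result adapts the cut-and-paste calculus of [16].

We close this section with the result that we use to pass from homotopy type to homeomorphism type. It is due to [17] for $K\ge5$, to [18] for $K=4$, and to [19] together with the Poincaré conjecture for $K=3$. For $K\le2$ it follows from the classification of manifolds.

**Theorem 2.3** *For each closed Riemannian $K$-manifold $\mathcal M$ there is $\eta>0$ with the following property. Let $\mathcal M'$ be a closed $K$-manifold, with maps $F:\mathcal M\to\mathcal M'$ and $G:\mathcal M'\to\mathcal M$. Suppose that $GF\simeq\mathrm{id}$ by a homotopy whose tracks have diameter less than $\eta$, and that $FG\simeq\mathrm{id}$ by a homotopy whose tracks have $G$-images of diameter less than $\eta$. Then $\mathcal M'$ is homeomorphic to $\mathcal M$.*

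## 3 Bounds on the number of projections needed to learn topology

Put $\gamma=K+3$. For an integer $Q$, define the scales
$$\epsilon_j=B^{-Q^j},\qquad j=0,\dots,9 .$$
We call the first $m=1/\epsilon_3$ samples *landmarks*. Algorithm 1 in Section 4 computes a distance $\widehat d$ between landmarks from the $y_i$ alone.

**Theorem 3.1** *Let $M=K+1$. There is $Q$, depending only on $K$, with the following property. Suppose that $(\mathcal M,\mu)$ is $B$-regular and $n\ge B^{Q^9}$. With probability at least $1-1/B$, the following hold for all observations satisfying $\|y_i-\Phi x_i\|\le\epsilon_8$.*

*(a) The landmarks are $\epsilon_2$-dense in $\mathcal M$. For all landmarks $i,j$ and all $t\in[\epsilon_2,\epsilon_1]$,*
$$d(x_i,x_j)\le t\ \Rightarrow\ \widehat d(i,j)\le t^{1/\gamma},\qquad \widehat d(i,j)\le t\ \Rightarrow\ d(x_i,x_j)\le t^{1/\gamma}.\tag{1}$$

*(b) Algorithm 1 returns the homology groups of $\mathcal M$.*

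*(c) Let $\mathcal M'$ be any closed $K$-dimensional Euclidean submanifold of reach at least $1/B$, with points $x'_1,\dots,x'_m$ that satisfy (a) for the same $\widehat d$. Then $\mathcal M'$ is homotopy equivalent to $\mathcal M$. If $B$ exceeds a threshold depending only on $\mathcal M$, they are homeomorphic.*

*Consequently, the homeomorphism type is learnable from $K+1$ projections.*

For fixed $K$, the sample size is polynomial in $B$. Neither it nor $M$ depends on $N$.

The second result shows what happens when one projection is removed. Recall that the *Stiefel–Whitney numbers* of a closed $K$-manifold are a finite list of bits. Two manifolds have the same list exactly when they are cobordant, meaning that together they bound a compact manifold [20].

**Theorem 3.2** *Let $1\le M\le K$.*

*(a) Connectedness is not learnable from $M$ projections.*

*(b) An invariant that is learnable on connected manifolds from $M$ projections is, on those manifolds, a function of the Euler characteristic $\chi$ and the Stiefel–Whitney numbers.*

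*(c) If $M=1$ or $K\le3$, it is a function of $\chi$ alone.*

The proof applies even if the learner is given $\Phi$ and the exact distribution of $\Phi x$, is promised a density within 1% of uniform, and need only succeed with probability $2/3$.

The Euler characteristic is a true exception. The next statement extends the observation of [15] to samples in all dimensions.

**Theorem 3.3** *The Euler characteristic is learnable from one projection.*

For $M=1$ or $M\le K\le3$, the learnable invariants of connected manifolds are therefore exactly the functions of $\chi$.

## 4 Why are K+1 projections enough?

Isomap [21] joins nearby data points and computes shortest paths. In $\mathbb R^{K+1}$, such paths can jump between sheets that cross. Algorithm 1 prevents this by also comparing normal directions.

**Algorithm 1** (input: $B$ and $y_1,\dots,y_n\in\mathbb R^{K+1}$)

1. **Test.** Keep the index $i$ if there is a unit vector $u_i$ with $|\langle u_i,y_j-y_i\rangle|\le\epsilon_7^{3/2}$ for every $j$ such that $\|y_j-y_i\|\le\epsilon_7$.
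2. **Connect.** Join kept indices $i,j$ by an edge of length $\|y_i-y_j\|$ if this length and $\min_\pm\|u_i\pm u_j\|$ are both at most $\epsilon_4$.
3. **Measure.** Let $\widehat d$ be the shortest-path distance in this graph. Let $\mathcal R(t)$ be the complex whose simplices are the sets of landmarks with pairwise $\widehat d\le t$.
4. **Return** the image of $H_k(\mathcal R(\epsilon_1^{\gamma^3}))\to H_k(\mathcal R(\epsilon_1))$ for $0\le k\le K$.

For fixed $K$ and coefficients in a finite field, this takes polynomially many operations in $n$.

Three properties of a random projection make the algorithm work. Distant parts of $\mathcal M$ may cross but never become tangent, so every edge joins points that are close on $\mathcal M$. No curve is collapsed, so a short graph path cannot travel far on $\mathcal M$. Finally, loss of rank is a condition of codimension two, so the geodesics between landmarks miss the singular points. The algorithm therefore never has to recognize or resolve a singularity.

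When $M\le K$, different sheets can overlap on open sets. They can then be reconnected inside the overlap, changing the projected density only by a small smooth function. The learner cannot distinguish this from a small change in $\mu$.

## 5 Examples

**Surfaces.** One projection gives the genus of a connected orientable surface. A second projection gives no further invariant of connected surfaces, and in particular does not separate the torus from the Klein bottle. A third does, although the Klein bottle does not embed in $\mathbb R^3$.

**Three degrees of freedom.** Every closed 3-manifold has $\chi=0$. So no nonconstant invariant of connected 3-manifolds is learnable from three projections. All are learnable from four, since homeomorphic 3-manifolds are diffeomorphic.

**Betti numbers.** For $M\le K$ and $1\le p\le K-2$, Appendix B gives embeddings of
$$S^K\qquad\text{and}\qquad(S^p\times S^{K-p})\,\#\,(S^{p+1}\times S^{K-p-1})$$
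that no test distinguishes appreciably better than a coin toss. For $K\ge3$, neither simple connectivity nor any of $b_1,\dots,b_{K-1}$ is learnable.

**Unavoidable singularities.** If $K\ge4$ is a power of two, then $\mathbb{RP}^K$ does not immerse in $\mathbb R^{2K-2}$ [20]. Every projection of it to $\mathbb R^{K+1}$ is singular, and Theorem 3.1 still applies.

## 6 Discussion

The number of shared random projections needed to learn the topology of a closed $K$-manifold is exactly $K+1$. The additional projections in [1] provide accurate distances, whereas (1) controls distances only up to a power.

Several questions remain. The exponent in Theorem 3.1 is far too large for practice, and the threshold on $B$ in its homeomorphism statement is not explicit. We do not recover the smooth structure for $K\ge4$. For $K\ge4$ and $2\le M\le K$, we do not determine which Stiefel–Whitney numbers are learnable. Finally, the proof of Theorem 3.2 uses an arbitrarily small uncertainty in the density, so it does not cover sampling that is known to be exactly uniform.

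## Appendix A: Proof of Theorem 3.1

### A.1 Preliminaries

The letters $c,C$ denote positive constants depending only on $K$, and not on $Q$. The letter $\Lambda$ denotes a quantity $B^C$ whose exponent may increase from line to line. Since $\epsilon_{j+1}=\epsilon_j^Q$, any expression $\Lambda\epsilon_j^{-C}\epsilon_{j+1}^{c}$ is at most $\epsilon_j/100$ once $Q$ is large in terms of $K$. We use finitely many comparisons of this kind. Lebesgue measure is written $|\cdot|$.

We use these standard consequences of the reach and volume bounds [7, 22].

- If $\|x-x'\|\le1/(2B)$, then $d(x,x')\le2\|x-x'\|$.
- A geodesic ball of radius $t\le1/B$ is geodesically convex, with volume between $ct^K$ and $Ct^K$.
- For such $t$, the manifold is covered by $\Lambda t^{-K}$ geodesic balls of radius $t$. Any subset of Euclidean diameter at most $R$, where $R\ge t$, is covered by $\Lambda(R/t)^K$ such balls centered in the subset.

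Restrict the charts $\psi$ to $\|z\|\le1/(2B)$. There $\|D\varphi\|\le1/2$, so they distort distances by a factor of at most 2. Fix at most $\Lambda$ charts such that every point of $\mathcal M$ is $\psi(z)$, with $\|z\|\le1/(4B)$, in one of them.

Let $\mathcal E$ be the event that, in all these charts, the maps $z\mapsto\Phi z$ and $z\mapsto\Phi\varphi(z)$ have derivatives of orders $1,\dots,2K+2$ bounded by $\Lambda$. For each fixed $w$ we have $\mathbb E\|\Phi w\|^2=M\|w\|^2$. So the expected squared $H^{3K+2}$ norms of these maps are at most $\Lambda$. The Sobolev and Markov inequalities give $\Pr(\mathcal E)\ge1-1/(10B)$. Every failure probability below refers to failure together with $\mathcal E$.

For a unit vector $u\in\mathbb R^M$, put
$$\alpha(x,u)=\max_{w\in T_x,\ \|w\|=1}|\langle u,\Phi w\rangle|,\qquad \sigma(x)=\min_{w\in T_x,\ \|w\|=1}\|\Phi w\|.$$
On $\mathcal E$, the map $\Phi$ is $\Lambda$-Lipschitz for $d$. Working in a chart, we also get, for $d(x,x')\le\epsilon_1$,
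$$\alpha(x',u)\le\Lambda\big(\alpha(x,u)+d(x,x')\big),\qquad\sigma(x')\le\Lambda\big(\sigma(x)+d(x,x')\big).\tag{2}$$
If $\sigma(x)>0$, let $\nu(x)$ be a unit normal to the hyperplane $\Phi T_x$. The component of $u$ in that hyperplane has norm at most $\alpha(x,u)/\sigma(x)$, so
$$\min_\pm\|u\pm\nu(x)\|\le2\alpha(x,u)/\sigma(x).\tag{3}$$

### A.2 Two algebraic estimates

A semialgebraic set has *bounded complexity* if the number of variables and the number and degrees of its defining polynomials are bounded in terms of $K$. Quantifier elimination and semialgebraic choice preserve this property. Such sets have at most $C$ components, and semialgebraic maps are $C^1$ outside a set of lower dimension [23].

Part (a) of the next lemma is a simple form of an argument of Katz and Rogers [24]. Part (b) is a case of Yomdin's quantitative Sard theorem [25].

**Lemma A.1** *(a) Let $S\subset\mathbb R^M\times\mathbb R$ have bounded complexity, and let $I$ be an interval of length $h$. Let $\mathcal V$ be the set of $v\in\mathbb R^M$ for which some segment $\{(a-tv,t):t\in I\}$ lies in $S$. Then $|\mathcal V|\le C|S|/h^{M+1}$.*

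*(b) Let $P:[-1,1]^k\to\mathbb R^M$ be polynomial, with $k$ and the degree at most $C$, and with $\|DP\|\le\lambda$. Let $Z$ be the set where $\|u^TDP\|\le\lambda'$ for some unit $u$. Then $|P(Z)|\le C\lambda^{M-1}\lambda'$.*

*Proof.* (a) Choose $a=a(v)$ semialgebraically, and discard a null set of $v$ so that it is $C^1$ on an open set. The map $(v,t)\mapsto(a(v)-tv,t)$ takes values in $S$. Its Jacobian determinant is $\det(Da(v)-t\,\mathrm{Id})$. Up to sign this is a monic polynomial of degree $M$ in $t$, so its absolute value has integral at least $ch^{M+1}$ over $I$. Points with nonzero Jacobian are isolated in their fibers, so each fiber contains at most $C$ of them. The area formula gives $ch^{M+1}|\mathcal V|\le C|S|$.

(b) Choose semialgebraically one preimage in $Z$ of each point of $P(Z)$. The chosen set has dimension at most $M$ and bounded complexity. By Crofton's formula, its $M$-dimensional measure is at most $C$. The Jacobian of $P$ along it is at most the product of the $M$ singular values of $DP$, which is at most $\lambda^{M-1}\lambda'$. ∎

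### A.3 Properties of the random projection

**Lemma A.2 (no collapse)** *Except with probability $1/(10B)$, for every $0<t\le4\epsilon_1$, every path in $\mathcal M$ whose image under $\Phi$ has diameter at most $t$ has endpoints within geodesic distance $Ct^{1/(K+2)}$.*

*Proof.* Let $h\le2(4\epsilon_1)^{1/(K+2)}$ be a power of 2, and put $\delta=h^{K+2}$. It suffices to exclude, for all such $h$, a path with image diameter at most $\delta$ and endpoints more than $8\sqrt Kh$ apart.

In one of the charts, such a path starts within $h/2$, in each coordinate, of a point $z_0\in h\mathbb Z^K$. It must leave the cube $\Omega=z_0+[-2h,2h]^K$. Before it does, some coordinate $z_j$ sweeps one of the two intervals $I=z_{0,j}\pm[h,2h]$. There are at most $\Lambda h^{-K}$ choices of chart, cube, coordinate and interval. Fix one.

Let $e_j$ be the $j$th orthonormal tangent vector at the center $x$ of the chart, and write
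$$\Phi\psi(z)-\Phi x=z_jv+g(z),\qquad v=\Phi e_j .$$
The function $g$ depends only on the restriction of $\Phi$ to $e_j^\perp$. So $v$ is a standard Gaussian vector independent of $g$.

Condition on a function $g$ that satisfies the derivative bounds implied by $\mathcal E$. Its Taylor polynomial $P$ of degree $K+2$ at $z_0$ has error at most $\Lambda h^{K+3}\le\delta$ on $\Omega$. Define
$$S=\{(y,r):r\in I,\ \|y-P(z)\|\le2\delta\text{ for some }z\in\Omega\text{ with }z_j=r\}.$$
If the path exists, let $a+\Phi x$ be the image of its starting point. Then $(a-rv,r)\in S$ for all $r\in I$, so $v$ belongs to the set $\mathcal V$ of Lemma A.1(a).

Each slice of $S$ is covered by $C(h/\delta)^{K-1}$ balls of radius $\Lambda\delta$ in $\mathbb R^{K+1}$. Hence $|S|\le\Lambda h^K\delta^2$, and
$$\Pr(v\in\mathcal V\mid g)\le|\mathcal V|\le\Lambda\delta^2/h^2.$$
Summing over the choices gives $\Lambda h^{K+2}$. Summing over $h$ gives $\Lambda\epsilon_1\le1/(10B)$. ∎

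**Lemma A.3 (no tangency)** *Let $\beta=\epsilon_4^{1/2}$. Except with probability $1/(10B)$, there are no $x,x'\in\mathcal M$ and unit $u$ with*
$$d(x,x')\ge\epsilon_3,\qquad\|\Phi x-\Phi x'\|\le\beta,\qquad\alpha(x,u)\le\beta,\qquad\alpha(x',u)\le\beta.$$

*Proof.* Let $h=\beta^{1/(2K)}$, and let $\Lambda'$ denote quantities of the form $\Lambda\epsilon_3^{-C}$. Cover the pairs with $d(x,x')\ge\epsilon_3$ by at most $\Lambda h^{-2K}$ products of chart cubes of side $2h$, each containing such a pair. Fix one product, with coordinates $\zeta=(z,z')$ and center $\zeta_0$. Put
$$w(\zeta)=\psi(z)-\psi'(z'),\qquad e=w(\zeta_0)/\|w(\zeta_0)\|,\qquad\kappa=\langle w,e\rangle .$$
We have $\|w\|\ge\epsilon_3/2$ somewhere on the product, and $w$ varies by at most $Ch$. So $\kappa\ge\epsilon_3/4$ throughout. Write
$$\Phi w/\kappa=v+\Psi,\qquad v=\Phi e,\qquad\Psi=\Phi(w/\kappa-e).$$
Since $w/\kappa-e\perp e$, the Gaussian vector $v$ is independent of $\Psi$.

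Suppose that $\mathcal E$ holds and the product contains an offending pair $\zeta_*$. Then $\|\Phi w\|\le\beta+\Lambda h\le1$ on the product. By the quotient rule, the derivatives of $\Psi$ of orders $1,\dots,2K+1$ are at most $\Lambda'$, and
$$\|v+\Psi(\zeta_*)\|\le\Lambda'\beta,\qquad\|u^TD\Psi(\zeta_*)\|\le\Lambda'\beta.\tag{4}$$

Condition on a function $\Psi$ with these derivative bounds. Let $P$ be its Taylor polynomial of degree $2K$ at $\zeta_0$. The error is at most $\Lambda'h^{2K}=\Lambda'\beta$ in $C^1$, so (4) also holds for $P$. Therefore $-v$ is a value of
$$\widetilde P(\zeta,\xi)=P(\zeta_0+h\zeta)+\Lambda'\beta\xi,\qquad(\zeta,\xi)\in[-1,1]^{2K+M},$$
at a point where $\|u^TD\widetilde P\|\le\Lambda'\beta$. Also $\|D\widetilde P\|\le\Lambda'h$ everywhere, because $\beta\le h$. By Lemma A.1(b), such values have measure at most $\Lambda'h^K\beta$.

The total probability is thus at most $\Lambda'h^{-K}\beta=\Lambda'\epsilon_4^{1/4}\le1/(10B)$. ∎

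**Lemma A.4** *Put $s=\epsilon_7$. Except with probability $3/(10B)$, the following hold.*

1. *For $j\in\{2,5,8\}$, the first $1/\epsilon_{j+1}$ samples are $\epsilon_j$-dense.*
2. *If two landmarks are within distance $\epsilon_1$, then $\sigma>\epsilon_4$ on the $\epsilon_4$-neighborhood of the shortest geodesic between them.*
3. *If $i\le1/\epsilon_6$, $x\in\mathcal M$ and $\|\Phi x-\Phi x_i\|\le2s$, then $d(x,x_i)\le s^{4/5}$.*

*Proof.* (1) Cover $\mathcal M$ by $\Lambda\epsilon_j^{-K}$ balls of radius $\epsilon_j/2$. Each has mass at least $\epsilon_j^K/\Lambda$. The probability that some ball is missed is at most $\Lambda\epsilon_j^{-2K}\epsilon_{j+1}$.

For the other two parts, condition on the samples.

(2) At a fixed $x$, the restriction of $\Phi$ to $T_x$ is a Gaussian $(K+1)\times K$ matrix. If $\sigma(x)\le t$, some column is within $\sqrt Kt$ of the span of the others. That span has codimension two, so $\Pr(\sigma(x)\le t)\le Ct^2$. Apply this on an $\epsilon_4$-net of each geodesic and use (2). The failure probability is at most $\Lambda m^2\epsilon_4^{-1}\epsilon_4^2=\Lambda\epsilon_3^{-2}\epsilon_4$.

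(3) A point with $d(x,x_i)>s^{4/5}$ lies in a shell $R\le\|x-x_i\|\le2R$, where $R=2^{k-1}s^{4/5}$ and $k\ge0$. Cover the part of $\mathcal M$ in this shell by $\Lambda(R/s)^K$ geodesic balls of radius $s$ centered in it. A failure forces $\|\Phi(z-x_i)\|\le\Lambda s$ for one of the centers $z$. For each center this has probability at most $\Lambda(s/R)^{K+1}$. Summing over centers, shells and $i$ gives $\Lambda s^{1/5}/\epsilon_6$. ∎

### A.4 Completion of the proof

With probability at least $1-1/B$, the event $\mathcal E$ and the conclusions of Lemmas A.2–A.4 all hold. Assume that they do.

**The test keeps every $i\le1/\epsilon_6$.** Take a unit vector $u\perp\Phi T_{x_i}$. If $\|y_j-y_i\|\le s$, then $d(x_i,x_j)\le s^{4/5}$ by Lemma A.4(3). Taylor's formula gives
$$|\langle u,y_j-y_i\rangle|\le\Lambda s^{8/5}+2\epsilon_8\le s^{3/2}.$$

**Every kept index has an accurate normal.** Write $x_i=\psi(z)$, and let $e$ be a unit vector in the chart. Take $r=s/\Lambda$, with $\Lambda$ large. There is a sample $x_j$ within $\epsilon_8$ of $\psi(z+re)$, and it satisfies $\|y_j-y_i\|\le s$. The test then gives
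$$r\,|\langle u_i,D(\Phi\psi)(z)e\rangle|\le s^{3/2}+\Lambda(s^2+\epsilon_8).$$
Hence
$$\alpha(x_i,u_i)\le\Lambda s^{1/2}\le\epsilon_5.\tag{5}$$

**Part (a).** The landmarks are $\epsilon_2$-dense by Lemma A.4(1).

Suppose that $d(x_i,x_j)\le t$. Divide the geodesic between them into at most $2t/\epsilon_5$ arcs of length at most $\epsilon_5$. Replace each interior division point by one of the first $1/\epsilon_6$ samples within distance $\epsilon_5$. All these samples are kept.

For consecutive samples $p,q$, (2) and (5) give $\alpha(x_p,u_p),\alpha(x_p,u_q)\le\Lambda\epsilon_5$. By (3) and Lemma A.4(2), both $u_p$ and $u_q$ are within $\Lambda\epsilon_5/\epsilon_4\le\epsilon_4/2$ of $\pm\nu(x_p)$. Also $\|y_p-y_q\|\le\Lambda\epsilon_5\le\epsilon_4$. So $p$ and $q$ are joined, and $\widehat d(i,j)\le\Lambda t\le t^{1/\gamma}$.

Conversely, consider any edge $pq$ of the graph. By (5), the quantities $\|\Phi x_p-\Phi x_q\|$, $\alpha(x_p,u_p)$ and $\alpha(x_q,u_p)$ are all at most $\Lambda\epsilon_4\le\beta$. Lemma A.3 gives $d(x_p,x_q)<\epsilon_3$.

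Given a graph path of length at most $t$ from $i$ to $j$, join its consecutive samples by shortest geodesics. The image of the resulting path stays within $t+\epsilon_8+\Lambda\epsilon_3\le2t$ of $y_i$. Lemma A.2 gives $d(x_i,x_j)\le Ct^{1/(K+2)}\le t^{1/\gamma}$.

**Part (b).** We use the nested-complex argument of Chazal and Oudot [26]. Let $\mathcal N(t)$ be the nerve of the open geodesic balls of radius $t$ about the landmarks. For $2\epsilon_2\le t\le1/B$, these balls cover $\mathcal M$ and their nonempty intersections are contractible. By the nerve theorem, in the form compatible with inclusions [26], each such $\mathcal N(t)$ has the homology of $\mathcal M$, and the inclusions between them induce isomorphisms.

With $a=\epsilon_1^{\gamma^3}$, (1) gives
$$\mathcal N(a^\gamma/2)\subset\mathcal R(a)\subset\mathcal N(2a^{1/\gamma})\subset\mathcal R(\epsilon_1)\subset\mathcal N(2\epsilon_1^{1/\gamma}).$$
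In homology, the second inclusion is therefore surjective and the third is injective. The image of their composite is isomorphic to $H_*(\mathcal M)$.

**Part (c).** Let $\{q_i\}$ be a partition of unity subordinate to the balls of radius $t_0=2\epsilon_2$ about the landmarks. Let $\pi'$ be the nearest-point projection onto $\mathcal M'$, and let $d'$ be its geodesic distance. Define
$$F(x)=\pi'\Big(\sum_jq_j(x)\,x'_j\Big),$$
and define $G:\mathcal M'\to\mathcal M$ symmetrically.

Suppose that $t_0\le t\le\epsilon_1^{2\gamma}$ and $d(x,x_i)\le t$. Every $j$ with $q_j(x)>0$ has $d(x_i,x_j)\le2t$. Applying (1) to both manifolds gives $d'(x'_i,x'_j)\le(2t)^{1/\gamma^2}$. The weighted average is thus within this Euclidean distance of $x'_i$. So $F$ is well defined and continuous, and
$$d'(F(x),x'_i)\le4(2t)^{1/\gamma^2}\le t^{1/\gamma^3}.$$
The same bound holds for $G$.

Put $t_{k+1}=t_k^{1/\gamma^3}$. For large $Q$ we have $t_3\le\epsilon_1^{2\gamma}$. If $d(x,x_i)\le t_0$, then $x$ and $GF(x)$ lie in the convex ball of radius $t_2$ about $x_i$. Shortest geodesics give a homotopy $GF\simeq\mathrm{id}$ with tracks in such balls. Likewise $FG\simeq\mathrm{id}$ with tracks in balls of radius $t_2$ about the $x'_i$, and $G$ maps these into balls of radius $t_3$.

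This proves homotopy equivalence. Since $t_3\to0$ as $B\to\infty$, Theorem 2.3 gives a homeomorphism for large $B$.

**Learnability.** Take $B=\lfloor n^{1/Q^9}\rfloor$, and round the observations to a lattice with error at most $\epsilon_8$. Output the homeomorphism type of any $\mathcal M'$ as in (c), if one exists. The input is discrete, so this rule is measurable. With probability tending to 1, the manifold $\mathcal M$ is itself a candidate and all candidates are homeomorphic to it. ∎

## Appendix B: Proof of Theorem 3.2

### B.1 Changes of topology that projections cannot detect

A *cut* of a closed $K$-manifold $X$ consists of an embedded collar $\mathcal C=H\times[0,1]$, with $H$ a closed $(K-1)$-manifold, and a diffeomorphism $\theta$ of $H$. Let $X_\theta$ be the result of cutting along $H\times\{1/2\}$ and gluing each $h$ on the lower side to $\theta h$ on the upper side.

Call the cut *admissible* if there is a submersion $g:\mathcal C\to\mathbb R^M$ with $g(\theta h,t)=g(h,t)$. For $M=1$, every cut is admissible, with $g(h,t)=t$.

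**Proposition B.1** *Fix an admissible cut and $\eta>0$. There are submanifolds $\mathcal M_0\cong X$ and $\mathcal M_1\cong X_\theta$ of some $\mathbb R^N$, and random smooth probability measures $\mu_b$ on $\mathcal M_b$, independent of $\Phi$, such that:*

- *the densities are within a factor $1\pm\eta$ of uniform;*
- *the laws of $(\Phi,\Phi_*\mu_0)$ and $(\Phi,\Phi_*\mu_1)$ are within $\eta$ in total variation.*

*Proof.* **The manifolds.** Let $e$ be a Euclidean embedding of $H$. Let $f:[0,1]\to[0,1]$ be smooth, equal to 1 on $[0,1/3]$ and to 0 on $[2/3,1]$. For $b\in\{0,1\}$ and $\delta>0$, set
$$E_b(h,t)=\big(t,\ f(t)e(h),\ (1-f(t))e(\theta^bh)\big),\qquad J^b=(g,\delta E_b).$$
Both $J^0$ and $J^1$ embed $\mathcal C$. They agree for $t\le1/3$, and $J^1(h,t)=J^0(\theta h,t)$ for $t\ge2/3$.

Choose a closed ball $U\subset X$ disjoint from $\mathcal C$. Embed $X$ using three blocks of coordinates.

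1. The first is a smooth extension of $J^0$ that vanishes on $U$.
2. The second vanishes on $\mathcal C$ and maps $U$ diffeomorphically onto the ball of radius $\rho$ in $\mathbb R^K$.
3. The third is $(q\iota,q,q')$. Here $\iota$ is an embedding of $X$, the smooth function $q\ge0$ vanishes exactly on $\mathcal C\cup U$, and $q'$ is smooth, equal to 0 on $\mathcal C$ and to 1 on $U$.

The third block is an injective immersion outside $\mathcal C\cup U$, and it separates that region, $\mathcal C$ and $U$ from each other. So the combined map is an embedding. Let $\mathcal M_0$ be its image. Replacing $J^0(\mathcal C)$ by $J^1(\mathcal C)$ gives a submanifold $\mathcal M_1\cong X_\theta$. Both contain the same flat ball of radius $\rho$. The dimension $N$ does not depend on $\delta$ or $\rho$.

**The difference of the projections.** On the collar, $\Phi$ acts as $A_1g+\delta A_2E_b$. On the flat ball, with coordinates $w=(w',w'')\in\mathbb R^M\times\mathbb R^{K-M}$, it acts as
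$$\ell(w)=A_3w'+A_4w''+A_5.$$
The $A_i$ are fixed blocks of columns of $\Phi$. Choose a compact set $\mathcal K$ of matrices, of probability at least $1-\eta/2$, on which $A_1$ and $A_3$ are invertible. For small $\delta\ge0$, both collar maps are submersions for all $\Phi$ in a neighborhood of $\mathcal K$.

Let
$$\Gamma_\Phi=\Phi_*\mathrm{vol}_{\mathcal M_1}-\Phi_*\mathrm{vol}_{\mathcal M_0}.$$
The manifolds differ only where $1/3\le t\le2/3$. So we can compute $\Gamma_\Phi$ on the two collars, after multiplying by a smooth cutoff in $t$ that equals 1 there and vanishes near $t=0,1$.

The volume density of $J^b$ is $\det(Dg^TDg+\delta^2DE_b^TDE_b)^{1/2}$. Since $g$ has rank $M$ and $E_b$ is an immersion, this is $\delta^{K-M}$ times a positive density that is smooth up to $\delta=0$. Integration along the fibers of a submersion preserves smoothness. Hence $\Gamma_\Phi$ has a density that is jointly smooth in $(y,\delta,\Phi)$ and supported in a fixed ball.

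This density vanishes at $\delta=0$: its two terms are both zero if $M<K$, and they are equal if $M=K$. Therefore $\Gamma_\Phi/\delta$ is bounded in every $C^k$ norm, uniformly for $\Phi\in\mathcal K$ and small $\delta$.

Fix a smooth bump function $\kappa$ of integral 1 on $\mathbb R^{K-M}$, omitted if $M=K$. Put
$$\Delta_\Phi(w)=|\det A_3|\;\Gamma_\Phi(\ell(w))\,\kappa(w'').$$
Then $\ell_*(\Delta_\Phi\,dw)=\Gamma_\Phi$. The functions $\Delta_\Phi/\delta$ are uniformly bounded in every $C^k$ norm and supported in one cube $[-L,L]^K$. Take $\rho=3L\sqrt K$.

**The random density.** Expand $\Delta_\Phi$ in the real trigonometric basis $\{e_k\}$ of $[-2L,2L]^K$. Its coefficients are at most $\delta a_k$ in absolute value, where the positive sequence $a_k$ decays faster than every power and does not depend on $\Phi$ or $\delta$.

Let $\zeta$ be a smooth cutoff, supported inside this cube and equal to 1 on $[-L,L]^K$. Let the $Z_k$ be independent and uniform on $[-1,1]$. On the flat ball define
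$$\xi=\zeta\sum_k\sqrt{\delta a_k}\,Z_ke_k,$$
and extend it by zero. This function is smooth and of size $O(\sqrt\delta)$. Let $\mu_b$ be $(1+\xi)\mathrm{vol}_{\mathcal M_b}$, normalized to mass 1.

For $\Phi\in\mathcal K$ we have the exact identity
$$\Phi_*\big((1+\xi)\mathrm{vol}_{\mathcal M_1}\big)=\Phi_*\big((1+\xi+\Delta_\Phi)\mathrm{vol}_{\mathcal M_0}\big).$$
Adding $\Delta_\Phi$ to $\xi$ shifts each $Z_k$ by at most $\sqrt{\delta a_k}$. So the laws of $\xi$ and $\xi+\Delta_\Phi$ differ by at most $\frac12\sqrt\delta\sum_k\sqrt{a_k}$ in total variation. For small $\delta$ this is at most $\eta/2$. The event $\Phi\notin\mathcal K$ contributes at most another $\eta/2$. ∎

The law of the observations is determined by $(\Phi,\Phi_*\mu_b)$. So the two error probabilities of any test between $b=0$ and $b=1$ sum to at least $1-\eta$. By dominated convergence, a consistent estimator remains consistent when $\mu_b$ is random. Hence **a learnable invariant is unchanged by admissible cuts**. For learnability on connected manifolds, this holds for cuts between connected manifolds.

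### B.2 What admissible cuts can change

Let $K\ge2$ and $1\le p\le K-1$. The manifolds
$$P=S^p\times D^{K-p},\qquad P'=D^{p+1}\times S^{K-p-1}$$
have the same boundary $H_0$, and their union along it is $S^K$. Replacing $P\subset X$ by $P'$ is a *$p$-surgery*.

Exchanging disjoint copies of $P$ and $P'$ in a manifold is a cut along $H_0\sqcup H_0$, with $\theta$ swapping the two copies. This cut is admissible for every $M\le K$. Indeed, $H_0\times[0,1]$ embeds in $\mathbb R^K$. Use this embedding on both copies and then project to $\mathbb R^M$.

Suppose that a $p$-surgery turns $X$ into $X'$. Write $X=X\#S^K$, taking the sum away from the surgery region and inside the half $P$ of $S^K$. Exchange the surgery region with the other half $P'$. The sphere becomes the double of $P$, so
$$\text{one admissible cut turns }X\text{ into }X'\#(S^p\times S^{K-p}).\tag{6}$$

**Part (a).** Apply (6) to an equatorial band of $S^K$, with $p=K-1$. The result is disconnected. For $K=1$, a cut at two points turns one circle into two.

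**Part (b).** Let $\sim$ be the equivalence relation generated by admissible cuts between connected manifolds. It preserves $\chi$. We must show that $X\sim X'$ whenever $X$ and $X'$ are connected, cobordant and have equal $\chi$. The case $K=1$ is trivial.

Put $\mathsf T_pX=X\#(S^p\times S^{K-p})$ and $\mathsf T=\mathsf T_1$. These operations are well defined, because products of spheres have orientation-reversing diffeomorphisms. They commute. They also respect $\sim$, because the sum can be taken outside any given collar.

Let $K=2$. Two distinct connected surfaces with equal $\chi$ are the connected sums of one orientable surface $Y$ with a torus and with a Klein bottle. The latter has a 1-surgery to $Y$. By (6), it is equivalent to $\mathsf TY$, which is the former.

Let $K\ge3$. For $1\le p\le K-2$, a standard $p$-surgery inside a ball turns $X$ into $\mathsf T_{p+1}X$. So (6) gives
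$$X\sim\mathsf T_p\mathsf T_{p+1}X.$$
Thus $\mathsf T$ is invertible on equivalence classes, and on these classes $\mathsf T_p=\mathsf T^{(-1)^{p+1}}$.

Take a connected cobordism $W$ from $X$ to $X'$. It has a handle decomposition, ordered by index, with no handles of index $0$ or $K+1$ [27]. All intermediate levels are connected: handles of index less than $K$ preserve connectedness, and handles of index $K$ are 1-handles when viewed from $X'$.

Any two consecutive levels are related, in one direction or the other, by a $p$-surgery with $1\le p\le K-1$. By (6), each handle therefore changes the class by $\mathsf T^{\pm1}$. Hence $[X']=\mathsf T^k[X]$, where $k$ has the parity of the number of handles, which is that of $\chi(W)-\chi(X)$.

If $K$ is even, then $\mathsf T$ lowers $\chi$ by 2, so $k=0$.

If $K$ is odd, then $\mathsf T=\mathsf T_{K-1}=\mathsf T^{-1}$ on classes. Replacing $W$ by $W\#\mathbb{RP}^{K+1}$ lowers $\chi(W)$ by 1, so we can choose $W$ to make $k$ even.

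In both cases $X\sim X'$.

**Part (c).** For $K\le3$, the cobordism class is determined by $\chi$ [20], so (b) applies.

Now let $M=1$ and $K\ge4$, and let $X,X'$ be connected with equal $\chi$. Conner and Floyd [28] proved that a closed manifold of even Euler characteristic is cobordant to one that fibers over the circle. Apply this to $X\sqcup X'$, and let $Y_1,\dots,Y_r$ be the components of the resulting manifold.

Each $Y_i$ fibers over a circle with a connected fiber $F_i$, after replacing the base by a finite cover if necessary. One cut along a fiber turns it into $F_i\times S^1$. All cuts are admissible for $M=1$, so
$$X\#Y_1\#\cdots\#Y_r\ \sim\ X\#(F_1\times S^1)\#\cdots\#(F_r\times S^1).$$
The left side is cobordant to $X'$, and the right side is cobordant to $X$. Both have Euler characteristic $\chi(X)-r\chi(S^K)$. By the proof of (b), they are equivalent to $\mathsf T^rX'$ and $\mathsf T^rX$ respectively. Since $\mathsf T$ is invertible on classes, $X\sim X'$. ∎

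## Appendix C: Proof of Theorem 3.3

Let $M=1$. For almost every $\Phi$, the function $x\mapsto\Phi x$ on $\mathcal M$ is Morse. This is Sard's theorem for the map $(x,w)\mapsto w$ on the normal bundle. Near a regular value, the critical points $x_j(\Phi)$ vary smoothly. The critical values $t_j(\Phi)$ have the distinct gradients $x_j(\Phi)$, so they are almost surely distinct.

Fix such a $\Phi$, and let $k_j$ be the Morse indices. As $\lambda\to\infty$, stationary phase gives
$$\mathbb E\,e^{\mathrm i\lambda y}=\lambda^{-K/2}e^{\mathrm i\pi K/4}\sum_jc_j(-\mathrm i)^{k_j}e^{\mathrm i\lambda t_j}+O(\lambda^{-K/2-1}),\qquad c_j>0.$$
Let $p_n$ be the empirical characteristic function. Put $R=\log n$, and compute
$$G(t)=\frac{e^{-\mathrm i\pi K/4}}{R}\int_R^{2R}\lambda^{K/2}p_n(\lambda)e^{-\mathrm i\lambda t}\,d\lambda .$$
The sampling error in $G$ has expected supremum at most $(2R)^{K/2}n^{-1/2}=o(1/R)$. So with probability tending to 1, uniformly in $t$,
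$$G(t)=\sum_jc_j(-\mathrm i)^{k_j}W\big(R(t_j-t)\big)+O(1/R),\qquad W(r)=\int_1^2e^{\mathrm i\lambda r}d\lambda .$$
Here $W(0)=1$, $|W(r)|<1$ for $r\ne0$, and $|W(r)|\le2/|r|$.

Select a maximizer of $|G|$, and delete the open interval of radius $R^{-1/2}$ around it. Repeat while the remaining maximum exceeds $R^{-1/4}$.

Inductively, the terms whose critical values have been deleted contribute $O(R^{-1/2})$ on the remaining set. While some critical value remains, the next maximizer $\widehat t$ must therefore satisfy $R(\widehat t-t_j)\to0$ for a remaining $j$. Once none remains, the procedure stops.

Each critical value is thus selected exactly once, and
$$\sum_{\widehat t}\left(\frac{G(\widehat t\,)}{|G(\widehat t\,)|}\right)^2\longrightarrow\sum_j(-1)^{k_j}=\chi(\mathcal M)$$
in probability. Rounding the real part gives the estimator. Dominated convergence removes the conditioning on $\Phi$. ∎
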